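# Sequence-Level Static-Dynamic Disentanglement Without Invertible Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study videos in which an unknown subset of the latent factors moves in each clip, the factors are arbitrarily dependent, and one frame may be too small to determine them. An unknown nonlinear decoder renders $q$ factors into frames of dimension $k$, and $m<k$ factors move during a clip of $T$ frames. We prove that, for almost every decoder, the static content of a clip is identifiable if and only if $T(k-m)>q-m$. When the moving subset varies enough between clips, every factor, static or dynamic, is identified individually. Frames of dimension $m+1$ then suffice for arbitrarily many factors. These guarantees include cases where every motion-invariant encoder of a proper subset of the frames is constant.

## 1 Introduction

Sequential disentanglement asks for two codes: one for what stays fixed in a video and one for what changes. Simon, Frossard and De Vleeschouwer [1] formalized this goal for dependent factors. Their static code contains only the factors that are fixed in *every* clip, and they leave open how to extract the static factors of each clip and disentangle them further. Their theory also assumes that each frame determines all the factors, which excludes a simple reason to watch a video: motion reveals things that one frame does not show.

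We answer their question while removing this assumption. The two problems share a difficulty. In both, one frame is compatible with several static contents, so the content cannot be read from a frame and then checked for invariance.

Our approach uses the geometry of the set of possible clips. A static code cuts this set into Cartesian products, since the frames can vary separately once the code is fixed. We show that, as soon as a clip has more observed than latent coordinates, a typical decoder admits only the products that come from its true contents. We then show that these products can be assembled into a latent coordinate system in only one way.

## 2 Background

### 2.1 Disentanglement by Invariance

In [1], as in DSVAE [2], frames are generated as $x_t=g(s,d_t)$, with $s$ static and $d_t$ dynamic. Following von Kügelgen et al. [3], the analysis in [1] takes $g$ to be a diffeomorphism. It characterizes $s$ as the most informative code on which two disjoint sets of frames agree. This has three limitations.

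1. The content must be recoverable twice from each clip.
2. All clips must have the same static factors.
3. The dynamic factors can be reparametrized differently for each $s$, so the result of swapping them between clips is undetermined.

### 2.2 Other Related Works

Locatello et al. [4] identify independent factors from pairs in which an unknown subset changes. Brehmer et al. [5] and Li, Kaba and Ravanbakhsh [6] treat causally related factors. These works assume an invertible decoder. Yao et al. [7] allow partial views, but each view is an invertible function of a fixed subset of the factors. Isolating a factor by intersecting subsets is an idea we take from this literature.

Results without frame-wise invertibility use probabilistic structure instead, such as conditionally independent measurements with injective operators [8] or conditionally independent latent transitions [9]. Counting unknowns is classical in structure from motion [10], where the camera model is known. A linear analogue of our second theorem is the identifiability of overcomplete sparse mixtures [11].

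Invariance corresponds to Gács–Körner common information [12], whereas our static codes are closer to Wyner's [13]. Forbidden product sets were used to study common information in [14]. Our proofs also use Erdős's box argument [15] and genericity under polynomial perturbations as in [16].

**Contributions**: We find the exact clip length at which the static content of each clip becomes identifiable (Theorem 1). We then identify all individual factors (Theorem 2). To our knowledge, this is the first such guarantee for an unknown overcomplete nonlinear decoder with no independence assumption across factors or time. We also treat non-generic decoders, give a learning criterion, and prove stability of the static code.

## 3 Problem Formulation

**Video generative model**: Fix $q,k,T\ge2$. A *mask* is a nonempty set $A\subseteq[q]$ of moving factors. A clip is generated by drawing $A$ from a family $\mathcal A$, each member having positive probability. One then draws $z_1,\dots,z_T\in\mathbb R^q$ that agree outside $A$, and sets
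$$x_t=g(z_t)\in\mathbb R^k .$$
Only $x=x_{1:T}$ is observed. The *content* is $s=(A,z_{1,A^c})$ and the dynamic factors are $d_t=z_{t,A}$. We also write $x_t=g(s,d_t)$.

Our only standing assumption on the latent law is that, given $A$, the vector $(z_{1,A^c},d_{1:T})$ has a density. The model has *full support* if these densities are positive almost everywhere.

For a given mask, put $m=|A|$, $n=q-m$ and $c=k-m$, and regard $s$ as a point of $\mathbb R^n$. The latent points with content $s$ form an $m$-dimensional *slice*, whose image $M_s$ is a *leaf*. Leaves may cross. Write $G_\tau(s,d_{1:\tau})=(g(s,d_t))_{t\le\tau}$. The central condition is
$$Tk>q+(T-1)m,\qquad\text{equivalently}\qquad Tc>n. \tag{$\star$}$$

**Learned codes**: Let $f$ be a random variable in a standard Borel space, defined jointly with the clip and its latents. Any competing model of the clip law gives such a variable, by coupling the two models through $x$. Let $P_f$ be the law of $x$ given $f$, and let $\nu_f$ be the average of its $T$ marginals.

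**Definition 1.** *Discard a null set of values of $f$. We call $f$ a **static code**, of dynamic dimension $m(f)\ge1$, if $P_f$ is the law of $(g'_f(\lambda_t))_{t\le T}$, where $g'_f:\mathbb R^{m(f)}\to\mathbb R^k$ is locally Lipschitz, $\lambda_{1:T}$ has a joint density, and $Dg'_f(\lambda_t)$ is almost surely injective. The code is*

- ***complete** if every Borel $u$ with $u(x_1)=\dots=u(x_T)$ $P_f$-a.s. is $\nu_f$-a.e. constant;*
- ***non-redundant** if distinct values of $f$ give mutually singular $\nu_f$.*

*Two codes are **equivalent** if each is almost surely a function of the other.*

Completeness says that nothing static remains in the dynamic code. It holds whenever the density of $\lambda_{1:T}$ is positive almost everywhere.

**Typical decoders**: App. A.1 defines *typical* smooth decoders by five conditions. They involve only $g$, not the latent law or the learner.

**Lemma 1.** *There is $\Delta_0=\Delta_0(q,k,T)$ with the following property. For every smooth $g_0:\mathbb R^q\to\mathbb R^k$ and every $\Delta\ge\Delta_0$, the decoder $g_0+P$ is typical for Lebesgue-almost every polynomial map $P$ of degree at most $\Delta$.*

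## 4 Method

### 4.1 Conditions for Disentanglement

**Static disentanglement**: We first identify the content of each clip.

**Theorem 1.** *Let $g$ be typical. In (a) and (b), assume that every mask in $\mathcal A$ satisfies $(\star)$.*

*(a) The content $s$ is a non-redundant static code. For every static code $f$, we have $m(f)\le|A|$ almost surely, and the law of $s$ given $f$ is carried by a countable set.*

*(b) If $f$ is complete and $m(f)=|A|$ almost surely, then $s$ is a function of $f$. If moreover $f$ is non-redundant and $s$ is complete, the two are equivalent.*

*(c) Suppose there is a single mask, with $m<k$, that violates $(\star)$. Then, for every latent density, there are continuum many pairwise inequivalent complete non-redundant static codes of dynamic dimension $m$.*

See App. A.2 for the proof. Under $(\star)$, a complete content is thus the unique complete non-redundant code that maximizes $\mathbb E\,m(f)$. The reason is a count. A false code would produce an $L\times L$ grid of possible clips with different contents. Such a grid imposes at least $L^2$ constraints on only $O(L)$ frames.

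When $(T-1)c<n<Tc$, the content is identified although invariance yields nothing.

**Proposition 1.** *Let $g$ be typical, and fix a mask with $0<(T-1)c<n$. If $u$ is $C^1$ and $u(G_{T-1}(s,d))$ does not depend on $d$, then it does not depend on $s$ either.*

This is proved at the end of App. A.2.

**Dynamic disentanglement**: Knowing the leaves does not yet give the factors, because most crossings of two leaves do not come from a common latent point. We use two properties of a mask family.

- It is *separating* if, for all $i\ne j$, some mask contains $j$ but not $i$.
- It is *thin* if every partition of it into $r\ge2$ nonempty classes $\mathcal C_1,\dots,\mathcal C_r$ satisfies $\sum_b|\bigcap\mathcal C_b|<(r-1)k$.

Separation is necessary, since otherwise some substitution $z_i\mapsto z_i+z_j$ preserves the model class. Section 5 shows that thinness is often automatic.

**Theorem 2.** *Let the true model have full support, a typical decoder, and masks satisfying $(\star)$. Consider a second full-support model of the same clips, with $q'$ factors $z'_t$, a mask $A'\in\mathcal A'$, and a locally Lipschitz decoder $g'$. Assume that $\partial g'/\partial z'_B$ is injective almost everywhere for each $B\in\mathcal A'$.*

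*Then $q'\ge q$. If $q'=q$ and $\mathcal A'$ is separating and thin, there are a permutation $\pi$ and Borel maps $\varphi_j:\mathbb R\to\mathbb R$ such that, almost surely,*
$$A=\pi(A'),\qquad z_{t,\pi(j)}=\varphi_j(z'_{t,j})\quad\text{for all }t,j .$$
*If the content of the second model is non-redundant, each $\varphi_j$ is injective outside a null set.*

See App. A.3 for the proof. Each learned mask gives its own correspondence between learned and true latents, and a second grid count forces these correspondences to agree. The maps $\varphi_j$ are the same for all clips and times. Exchanging learned coordinates between independent clips therefore exchanges exactly the corresponding true factors.

**Non-generic decoders**: Call a smooth $g$ *non-degenerate* if, for the masks in $\mathcal A$, the derivative $\partial_dg$ is injective almost everywhere, and leaves of distinct contents with the same $m$ meet in a set of zero Hausdorff measure $\mathcal H^m$.

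**Proposition 2.** *Let $g$ be non-degenerate, and suppose that $DG_{T-1}$ is injective almost everywhere for each mask. Then Theorem 1(a,b) holds. If $g$ is also real analytic, the rank hypothesis holds whenever $T\ge n+1$ for each mask.*

See App. A.4 for the proof. Compared with local recovery under a known decoder, an unknown decoder thus costs at most one frame.

### 4.2 Practical Implications

**Learning criterion**: It is natural to reconstruct each clip while moving as few coordinates as possible.

**Proposition 3.** *Let $g$ be typical, with all masks satisfying $(\star)$. Suppose an autoencoder outputs a mask $A'$ and codes $z'_t\in\mathbb R^q$ that agree outside $A'$, with $x_t=g'(z'_t)$ and $g'$ locally Lipschitz. Then $\mathbb E|A'|\ge\mathbb E|A|$.*

*At equality, the code has a density given $A'$, and $f=(A',z'_{1,A'^c})$ is a static code with $m(f)=|A|$. If both models also have full support and $\mathcal A'$ is separating and thin, the conclusion of Theorem 2 holds.*

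**Approximate fit**: The static guarantee survives an imperfect fit to the clip law.

**Proposition 4.** *Let there be one mask, satisfying $(\star)$. Let $g$ be a typical polynomial map, and let $z_t\in[-1,1]^q$. Couple the true model with any pair $(f,x'_{1:T})$. Suppose that, for almost every $f$, some probability measure $\mu_f$ satisfies*
$$\mu_f(B(y,r))\le Kr^m\ \text{ for all balls},\qquad K^{-1}\mu_f^{\otimes T}\le\mathrm{Law}(x'\mid f)\le K\mu_f^{\otimes T}.$$
*Then, for some $\gamma=\gamma(g,T)>0$ and $C=C(g,T,K)$,*
$$\mathbb E\big|s-\mathbb E[s\mid f]\big|\le C\big(\mathbb E\max_t|x_t-x'_t|\big)^\gamma .$$

Both proofs are in App. A.5. The hypothesis of Proposition 4 holds when the dynamic codes have a joint density bounded above and below on a cube in $\mathbb R^{Tm}$, and the learned decoder is uniformly bi-Lipschitz in $\lambda_t$. Under an optimal coupling, the last expectation is a Wasserstein distance, which can include noise and sampling error.

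## 5 Examples

**Sparse motion**: Suppose all masks have size at most $m$. The family is thin if $k>2m$, because $rm<(r-1)k$ for $r\ge2$.

It is also thin if $k>m$ and no set of at most $m+1$ factors meets every mask. Indeed, $r\ge m+2$ gives $rm<(r-1)(m+1)$. If $r\le m+1$, some class has empty intersection, so the sum is at most $(r-1)m$.

The family of all $m$-subsets is therefore separating and thin when $q\ge2m+1$ and $k>m$. For this family, $(\star)$ is the only numerical condition in Theorem 2. In particular, if one factor moves per clip, **two numbers per frame and $q$ frames per clip identify any number $q\ge3$ of dependent factors.**

**An exceptional decoder**: Take $g(s,d)=s+\chi(d)$ with $s\in\mathbb R^3$ and $\chi(d)=(d,d^2,d^3)$. Let the latents be standard Gaussian and $T=2$, so that $(\star)$ holds. Put
$$f=s+\chi(d_1)+\chi(d_2),\qquad(\lambda_1,\lambda_2)=(d_2,d_1).$$
Then $x_t=f-\chi(\lambda_t)$, and $(f,\lambda_1,\lambda_2)$ has a positive density. Distinct translates of the curve share at most one point, so $f$ is a complete non-redundant static code. Yet the law of $s$ given $f$ has no atoms. Hence Theorem 1 needs genericity, and the extra frame in Proposition 2 can be necessary.

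**Limitations**: The moving set is constant within a clip, and the motion must have a joint density, which excludes deterministic trajectories. We do not claim that thinness is necessary. The degree $\Delta_0$ is large, the exponent $\gamma$ is not explicit, and no efficient optimization algorithm is given.

## 6 Conclusion

Disentanglement in video does not require that any frame determine the factors. For typical decoders, the content of a clip is identifiable exactly when the clip has more observed than latent coordinates. Factors that are static in some clips and dynamic in others, left open in [1], are what makes it possible to identify every factor separately.

## Appendix A: Proofs

We use standard facts about locally Lipschitz maps $F$ defined on $\mathbb R^N$ [17]:

- $F$ is differentiable almost everywhere, and its image has $\sigma$-finite $\mathcal H^N$ measure.
- $F$ sends null sets, and the set where $\operatorname{rank}DF<N$, to $\mathcal H^N$-null sets.
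- Within the set where the rank is $N$, preimages of $\mathcal H^N$-null sets are null.
- Two such maps have the same derivative almost everywhere on the set where they agree.

For a static code, these facts show that $P_f$ has a density with respect to the $T$-th power of $\mathcal H^{m(f)}$ restricted to the image of $g'_f$. Hence
$$\nu_f\ll\mathcal H^{m(f)},\qquad P_f\ll\nu_f^{\otimes T}. \tag{1}$$
In particular, $\nu_f$ has no atoms.

We also use the *box inequality*. Let $\phi\ge0$ be a function on a finite product of probability spaces. Sample independent points in each factor and form their product grid, with $N$ cells. Jensen's inequality, applied one factor at a time, gives
$$\mathbb E\prod_{\text{cells }y}\phi(y)\ge(\mathbb E\phi)^N. \tag{2}$$

### A.1 Typical decoders and proof of Lemma 1

Put $L=2k+T$ and $R=q2^q$. A smooth $g$ is *typical* if it satisfies the following conditions. Conditions (G1)–(G3) concern all masks satisfying $(\star)$.

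- **(G0)** For every mask with $m<k$, the derivative $DG_T$ has maximal rank almost everywhere. If $(T-1)c<n$, then for almost every $s$, the $s$-components of $\ker DG_{T-1}(s,d)$ span $\mathbb R^n$ as $d$ varies.
- **(G1)** No $L$ distinct contents with the same mask have $L$ distinct frames common to their leaves.
- **(G2)** There are no distinct frames $u_1,\dots,u_L,v_1,\dots,v_L,x_3,\dots,x_T$ and distinct contents $s_{ij}$ with the same mask such that $(u_i,v_j,x_3,\dots,x_T)\in(M_{s_{ij}})^T$ for all $i,j$.
- **(G3)** Let $\Sigma,\Sigma'$ be slices of the same dimension, possibly equal. For almost every $z\in\Sigma$, no $z'\in\Sigma'\setminus\{z\}$ has $g(z')=g(z)$.
- **(G4)** Let $2\le r<2^q$, and let $I_1,\dots,I_r\subseteq[q]$ satisfy $\sum_b|I_b|<(r-1)k$. There are no distinct points $y_b(a)\in\mathbb R^q$, for $b\in[r]$ and $a\in[R]^q$, with both of these properties: $g(y_1(a))=\dots=g(y_r(a))$ for all $a$; and each coordinate $y_{b,i}$ with $i\notin I_b$ depends on at most $q-1$ entries of $a$.

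**A counting principle.** Let $\mathcal P$ be the space of polynomial maps of degree at most $\Delta$. Let $\theta$ range over an open subset of $\mathbb R^p$. Suppose a surjective linear map $\Lambda_\theta:\mathcal P\to\mathbb R^e$ and a vector $b_\theta$ depend smoothly on $\theta$, with $e>p$. Then almost no $P$ solves $\Lambda_\theta P=b_\theta$ for any $\theta$. Indeed, the solutions $(\theta,P)$ form a manifold of dimension $\dim\mathcal P+p-e$, whose projection to $\mathcal P$ is null.

Polynomials of degree $2N-1$ interpolate values and first derivatives at any $N$ distinct points. Choose $\Delta_0$ to cover the finitely many configuration types below.

**(G0).** Fix $s$ and distinct $d_1,\dots,d_T$. We may prescribe $\partial_dg=(I_m,0)^\top$ at each point, and prescribe the last $c$ rows of $\partial_sg$ freely. These rows stack into an arbitrary $Tc\times n$ matrix. Maximal rank therefore holds on a nonempty Zariski-open set of $P$.

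For the second assertion, fix $s$ and $n$ tuples $d$, with all entries distinct. Since $(T-1)c<n$, we can make the $l$-th Jacobian surjective with $(e_l,0)$ in its kernel. Surjectivity together with spanning is again a nonempty Zariski-open condition. Fubini's theorem gives both assertions.

**(G1).** A configuration has $Ln+Lk+L^2m$ parameters. It prescribes $g$ at $L^2$ distinct points, giving $L^2k$ equations. The principle applies because $Lc>n+k$.

**(G2).** There are $(2L+T-2)k+L^2(n+Tm)$ parameters, and $g$ is prescribed at $TL^2$ distinct points. The excess of equations is at least $L^2-(2L+T-2)k>0$.

**(G3).** Fix the two masks and distinct $d_1,\dots,d_{4T}$. Suppose each $z_i=(s,d_i)$ has a partner $z_i'=(s',d_i')\ne z_i$ with the same image. The measures $\delta_{z_i}-\delta_{z_i'}$ have two-point supports covering at least $4T$ points, so some $2T$ of them are linearly independent. Such a subfamily gives $2Tk$ independent equations in $2n+2Tm<2Tk$ parameters, which excludes almost every $P$.

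By Fubini, for almost every $P$ the tuples $(d_i)$ that admit partners form a null set. A pair of slices violating (G3) would give a set of tuples of positive measure.

**(G4).** Fix which entry of $a$ each constrained coordinate ignores. There are at most
$$R^q\sum_b|I_b|+rqR^{q-1}<(r-1)kR^q$$
parameters. Since the points are distinct, the $(r-1)kR^q$ equations are independent. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

**Part (a).** By (G0), $s$ is a static code. Distinct slices of dimension $m$ meet in a null set, so (G3) gives
$$\mathcal H^m(M_s\cap M_{s'})=0\qquad\text{for }s\ne s'\text{ with the same }m. \tag{3}$$
Frame laws of different dimensions are mutually singular by (1). Thus $s$ is non-redundant.

Now fix a value of $f$ and a mask $A$, and put $\mu=\nu_f$.

*Only countably many contents with mask $A$ have $\mu(M_s)>0$.* Otherwise, infinitely many have $\mu(M_s)\ge\epsilon$ for some $\epsilon>0$. Take more than $L/\epsilon$ of them. The frames lying on at least $L$ of these leaves have positive measure, so some $L$ leaves share a set of positive measure. That set is infinite because $\mu$ has no atoms. This contradicts (G1).

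*The other contents do not occur.* Let $\kappa(x,ds)$ be the law of $s$ given $x$ and $f$, and put $Q=\mu^{\otimes T}\otimes\kappa$. Consider the event
$$W=\{s\text{ has mask }A,\ \ x\in(M_s)^T,\ \ \mu(M_s)=0\}.$$
Suppose $Q(W)>0$. Draw $u_i,v_j,x_3,\dots,x_T$ independently from $\mu$. For each cell $(u_i,v_j,x_3,\dots,x_T)$, draw $s_{ij}$ independently from $\kappa$. By (2), all $L^2$ cells satisfy $W$ with positive probability.

The frames are almost surely distinct. Of any two cells, the second contains a frame that is independent of the first cell and of its content. This frame almost surely avoids the leaf of the first cell when that leaf is $\mu$-null. So, on the event above, the $s_{ij}$ are almost surely distinct. This contradicts (G2).

Hence $Q(W)=0$, and by (1) the event $W$ has probability zero given $f$. The law of $s$ given $f$ is therefore carried by countably many atoms $s_1,s_2,\dots$. Each has $\nu_f(M_{s_j})>0$, so (1) gives $m(f)\le|A|$.

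**Part (b).** All atoms now have dynamic dimension $m(f)$. By (1) and (3), $\nu_f$-almost every frame lies on exactly one leaf $M_{s_j}$. Let $u$ return its index. Almost surely, each $u(x_t)$ is the index of $s$. Completeness makes this index constant, so $s=h(f)$ for a Borel map $h$.

For the converse, fix $s$. The measures $\nu_f$ with $h(f)=s$ are mutually singular and are dominated by the $\sigma$-finite measure $\mathcal H^m|_{M_s}$. So there are countably many of them, and we can choose disjoint carriers. Almost surely, all frames lie in the carrier belonging to $f$. Completeness of $s$ makes $f$ constant given $s$.

**Part (c).** By (G0), $G_T$ is a submersion almost everywhere, so $x$ has a density on $\mathbb R^{Tk}$. Write $x_t=(\lambda_t,y_t)\in\mathbb R^m\times\mathbb R^c$. For $\theta\in\mathbb R^c$, let $p_\theta:\mathbb R\to\mathbb R^c$ be the polynomial of degree less than $T$ that satisfies
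$$y_t=p_\theta(\lambda_{t,1})+\theta\,(\lambda_{t,1})^T\qquad(t\le T).$$
Where the $\lambda_{t,1}$ are distinct, $x\mapsto(p_\theta,\lambda_{1:T})$ is a diffeomorphism onto an open set. So $p_\theta$ is a static code whose leaves are graphs. Distinct pairs $(\theta,p)$ give graphs that meet in $\mathcal H^m$-null sets.

To make the code complete, consider the stationary reversible Markov kernel from $(p_\theta,\lambda_t)$ to $(p_\theta,\lambda_{t'})$, for independent uniform indices $t,t'$. Let $f_\theta$ be its ergodic component. It determines $p_\theta$ and is almost surely the same for all $t$.

Given $p_\theta$, it is a common function of $\lambda_1$ and $\lambda_2$, which have a joint density. Its conditional law is therefore purely atomic, so conditioning on it preserves the density of $\lambda_{1:T}$. Thus $f_\theta$ is a static code. It is complete by ergodicity, and non-redundant because distinct components are mutually singular.

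Equivalent codes have the same frame law almost surely. For different $\theta$ the frame laws are mutually singular, so the codes are inequivalent. ∎

**Proposition 1.** Put $\phi(s)=u(G_{T-1}(s,d))$. For $(v,w)\in\ker DG_{T-1}(s,d)$, the chain rule gives $D\phi(s)v=0$. By (G0), $D\phi=0$ almost everywhere, so $\phi$ is constant. ∎

### A.3 Proof of Theorem 2

**Step 1: dimensions.** By (G0), the clip law given $A$ is absolutely continuous with respect to $\mathcal H^{q+(T-1)|A|}$. Given $A'$, the clip lies in a locally Lipschitz image of $\mathbb R^{q'+(T-1)|A'|}$. Hence, almost surely,
$$q'+(T-1)|A'|\ge q+(T-1)|A|. \tag{4}$$
The variable $f=(A',z'_{1,A'^c})$ is a complete static code. Theorem 1(a) gives $|A'|\le|A|$, and so $q'\ge q$. From now on let $q'=q$. Then $|A'|=|A|$, and Theorem 1(b) gives $s=h(f)$.

**Step 2: one correspondence per mask.** By (G3) with $\Sigma=\Sigma'$, the point $z_t$ is almost surely the only preimage of $x_t$ in its slice. So $z_t=\psi(s,x_t)$ for a Borel map $\psi$, which we choose always to take values in the slice of $s$. For $B\in\mathcal A'$, define
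$$\Phi_B(z')=\psi\big(h(B,z'_{B^c}),\,g'(z')\big),$$
and let $\alpha_B(z')$ be the mask of $h(B,z'_{B^c})$. Then $z_t=\Phi_{A'}(z'_t)$ almost surely. By full support, $g\circ\Phi_B=g'$ and $|\alpha_B|=|B|$ almost everywhere. By construction,
$$\alpha_B,\text{ and the coordinates of }\Phi_B\text{ outside }\alpha_B,\text{ depend only on }z'_{B^c}. \tag{5}$$

By (G0), $G_T$ has a smooth local left inverse near almost every point. So there are countably many smooth maps on $\mathbb R^{Tk}$, one of which almost surely sends $x$ to $z_1$. Compose them with the second model's clip map, and use Fubini to fix its last $T-1$ dynamic codes. This gives countably many locally Lipschitz maps $F_l$ such that, almost everywhere, $\Phi_B$ agrees with one of them. Define $D\Phi_B=DF_l$ on that set. The choice of $l$ does not matter almost everywhere.

The set where $D\Phi_B$ is singular has a null image. Since $z_1$ has a density and the second model has full support, this set is null. A point where $DF_l$ is invertible is isolated in its fibre, so $\Phi_B$ is countable-to-one outside a null set. Finally, (5) and $|\alpha_B|=|B|$ give
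$$D\Phi_B(\mathbb R^B)=\mathbb R^{\alpha_B}\quad\text{almost everywhere}, \tag{6}$$
where $\mathbb R^B$ denotes a coordinate subspace. We discard all these null sets.

**Step 3: the correspondences agree.** Suppose that the points $\Phi_B(z')$, for $B\in\mathcal A'$, are not all equal on a set $E$ of positive measure. Group the masks according to equality of these points. After shrinking $E$, the resulting partition $\mathcal C_1,\dots,\mathcal C_r$ and all the $\alpha_B$ are constant on $E$, with $2\le r<2^q$.

Put $I_b=\bigcap_{B\in\mathcal C_b}\alpha_B$. The maps in one class have the same invertible derivative almost everywhere on $E$. So (6) gives $|I_b|=|\bigcap\mathcal C_b|$, and thinness gives $\sum_b|I_b|<(r-1)k$.

Draw $R$ independent Gaussian values for each coordinate, forming a grid $z'(a)$ with $a\in[R]^q$. By (2), the grid lies in $E$ with positive probability. On that event, set $y_b(a)=\Phi_B(z'(a))$ for $B\in\mathcal C_b$.

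The $r$ points of one cell are distinct and have the same image under $g$. Points of different cells are almost surely distinct, because the maps are countable-to-one and one cell has a coordinate independent of the other cell. By (5), each coordinate of $y_b$ outside $I_b$ ignores some entry of $a$. This contradicts (G4).

All the $\Phi_B$ therefore agree almost everywhere with one map $\Phi$.

**Step 4: the common map acts coordinatewise.** Separation gives $\bigcap_{B\ni j}B=\{j\}$. By (6), $\bigcap_{B\ni j}\alpha_B(z')$ is then a singleton $\{\pi_{z'}(j)\}$, and $D\Phi$ sends axis $j$ to axis $\pi_{z'}(j)$. Since $D\Phi$ is invertible, $\pi_{z'}$ is a permutation, and $\alpha_B=\pi_{z'}(B)$.

Take two points, outside the null sets, that differ only in coordinate $j$. By (5), they have the same value of $\pi_{z'}(j)$, and their images differ at most in that coordinate.

Now take almost any axis-parallel rectangle with directions $j\ne l$. Its corners have distinct images. These images form a closed path of four nonzero axis-parallel steps, and consecutive steps use different axes. For the path to close, opposite steps must use the same axis. Hence $\pi_{z'}(j)$ is unchanged when $z'_l$ is resampled.

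So $\pi_{z'}$ is invariant under resampling any coordinate, and by Fubini it equals a constant $\pi$ almost everywhere. Likewise, $\Phi_{\pi(j)}$ is invariant under resampling any coordinate other than $j$, so it equals some $\varphi_j(z'_j)$ almost everywhere.

If $f$ is non-redundant, it is a function of $s$ by Theorem 1(b). Choose $B\not\ni j$. Then $z'_j$ is almost everywhere a function of $(\varphi_l(z'_l))_{l\notin B}$. Fixing the other coordinates shows that $\varphi_j$ is injective outside a null set. ∎

### A.4 Proof of Proposition 2

Non-degeneracy makes $s$ a static code and gives (3). By App. A.2, it remains to show that $s$ is countably valued given $f$.

Local left inverses of $G_{T-1}$ give countably many Borel maps $\rho_l$ with this property: almost surely, for each $t$, we have $s=\rho_l(x_{-t})$ for some $l$. Fix $f$ and indices $l_1,\dots,l_T$. Let $E$ be the set of clips on which all the $\rho_{l_t}(x_{-t})$ agree, and let $\sigma$ be their common value. Remove from $E$ the countably many level sets of $\sigma$ that have positive $\nu_f^{\otimes T}$ measure.

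Suppose the remainder has positive measure. By (2), it contains a random $2\times\dots\times2$ grid with positive probability. The value $\sigma$ is constant along each edge of such a grid, so it agrees at two opposite corners. These corners are independent, so $\sigma$ has an atom on the remainder, a contradiction. Thus the remainder is null, and (1) proves the claim.

Now let $g$ be analytic, and fix a mask. At points where $\partial_dg$ is injective, put
$$V(s,d)=\{v:\partial_sg\,v\in\operatorname{im}\partial_dg\}.$$
Let $\kappa_j$ be the minimum dimension of $\bigcap_{t\le j}V(s,d_t)$, with $\kappa_0=n$. By analyticity, $\dim\ker DG_j=\kappa_j$ almost everywhere.

Suppose $\kappa_{j+1}=\kappa_j>0$. Near a minimizing point, with $d_{1:j}$ fixed, the intersection is a smooth bundle over $s$. Choose a nonvanishing local section $v(s)$. Since $\kappa_{j+1}=\kappa_j$, we have $v(s)\in V(s,d)$ for every admissible $d$.

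So, locally, $\partial_sg\,v+\partial_dg\,w=0$ for a smooth $w(s,d)$. The flow of $(v,w)$ preserves $g$ and carries an open piece of one slice into a different slice. This contradicts non-degeneracy. Hence $\kappa_j$ decreases strictly until it vanishes, and $\kappa_j=0$ for $j\ge n$. ∎

### A.5 Proofs of Propositions 3 and 4

**Proposition 3.** Inequality (4) uses nothing about the law of the learned code, so $|A'|\ge|A|$ almost surely. Suppose equality holds, and put $N=q+(T-1)|B|$. On $\{A'=B\}$, the clip law is then absolutely continuous with respect to $\mathcal H^N$.

The learned clip map sends null sets of $\mathbb R^N$, and the set where its derivative is not injective, to $\mathcal H^N$-null sets. The code avoids each such set almost surely. This gives the density and rank conditions required in Definition 1 and Theorem 2. ∎

**Proposition 4.** Write $M_s[r]$ for the closed $r$-neighbourhood of $g(s,[-1,1]^m)$. All contents below lie in $[-1,1]^n$. We use two published facts.

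- A positive semialgebraic function of $r>0$ exceeds some power of $r$ near zero [18, §2.6].
- In a fixed ball, the $r$-neighbourhood of the zero set of a nonzero polynomial of bounded degree has volume $O(r)$, uniformly in the polynomial [19].

Fix $f$ and put $\mu=\mu_f$. We first find $a=a(g,T)\ge2$ such that, for all small $r$:

1. No grid as in (G2), with $r$-separated frames and $r$-separated contents, has the frames of every cell in $M_{s_{ij}}[r^a]$.
2. If $|s-s'|\ge r$, then $\mu(M_s[r^a]\cap M_{s'}[r^a])\le r$.

For the first claim, consider the least possible maximal residual among $r$-separated grids. It is semialgebraic in $r$, and positive by compactness and (G2).

For the second, the same reasoning with (G3) gives an integer $b$ such that
$$Z=\{d\in[-2,2]^m:g(s,d)\in M_{s'}[r^b]\}$$
contains no ball of radius $r$ when $|s-s'|\ge r$. So $Z$ lies within $r$ of its boundary. By quantifier elimination, this boundary lies in the zero set of a nonzero polynomial of bounded degree. Hence $Z$ has volume $O(r)$.

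Put $\eta=r^{b+1}$, and take a maximal $\eta$-separated set of points $d\in[-1,1]^m$ with $g(s,d)\in M_{s'}[2\eta]$. The open balls of radius $\eta/2$ around them are disjoint and lie in $Z$, so there are $O(r\eta^{-m})$ such points. Balls of radius $O(\eta)$ around their images cover $M_s[\eta]\cap M_{s'}[\eta]$, which therefore has $\mu$-measure $O(r)$. Replacing $r$ by $r^2$ absorbs the constant and proves the claim.

Let $\epsilon=\mathbb E[\max_t|x_t-x'_t|\mid f]$. Since $s$ is bounded, we may assume that $\epsilon$ is small. Take a small positive $\delta\ge\sqrt\epsilon$, and define $w$ by
$$r_1=w^3,\qquad r_2=r_1^{2a},\qquad r_3=r_2^a,\qquad r_4=r_3^2,\qquad\delta=r_4^a .$$
Let $\kappa$ be the law of $s$ given $(f,x')$, and put $Q=\mu^{\otimes T}\otimes\kappa$. Call a sample *accurate* if all its frames lie in $M_s[\delta]$. By Markov's inequality, this fails with $Q$-probability at most $K\delta$. Call $s$ *heavy* if $\mu(M_s[r_3])\ge w$.

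*Most contents are heavy.* Let $p$ be the $Q$-probability of an accurate sample whose content is not heavy. In the random grid of App. A.2, all cells are of this kind with probability at least $p^{L^2}$. By claim 1, two frames or two contents are then within $r_4$ of each other.

Close frames have probability $O(w)$. Close contents place a frame in $M_s[r_3]$, where $s$ is not heavy and is independent of that frame. This also has probability $O(w)$. Thus $p=O(w^{1/L^2})$.

*Most frames locate a heavy content.* By claim 2, any $J$ heavy contents that are $r_2$-separated satisfy $Jw-J^2r_2\le1$. This fails for $J=\lceil2/w\rceil$. So $O(1/w)$ balls of radius $r_2$, with centres $\sigma_j$, cover all heavy contents.

Let $Y$ be the union of the sets $M_{\sigma_i}[r_1^a]\cap M_{\sigma_j}[r_1^a]$ over pairs with $|\sigma_i-\sigma_j|\ge r_1$. Claim 2 gives $\mu(Y)=O(w)$. If two accurate samples with heavy contents share a frame outside $Y$, their contents are within $3r_1$.

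*Linking two clips.* Take independent $Q$-samples $(y,s)$ and $(y',s')$. Draw a third content from $\kappa$ at the clip $(y_1,y'_2,\dots,y'_T)$. This third sample also has law $Q$, and it shares a frame with each of the first two. Therefore $|s-s'|\le6r_1$ except with probability $O(w^{1/L^2})$.

Passing from $Q$ to the actual conditional law costs a factor of at most $K^2$. Letting $\delta$ decrease to $\sqrt\epsilon$ gives
$$\mathbb E\big[\,|s-\mathbb E[s\mid f]|\ \big|\ f\big]\le C\epsilon^\gamma,\qquad\gamma=1/(24a^3L^2).$$
Averaging over $f$ with Jensen's inequality completes the proof. ∎
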